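# ALMOST EVERYWHERE DIVERGENCE OF DETERMINISTIC BLACK-BOX ALGORITHMS WITH A PRESCRIBED LIMIT FOR THE SPLIT EQUALITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Xu and Shi proved that a self-adaptive algorithm for the split equality problem converges strongly to the Bregman projection of an anchor onto the solution set. We show that this conclusion cannot be upgraded to almost everywhere convergence, even if both the algorithm and the projection are replaced. Let the first space lie between $L^\infty[0,1]$ and $L^1[0,1]$, and let the target space be infinite-dimensional. Consider any deterministic algorithm that sees the first operator only through evaluations of it and of its adjoint, and that converges in measure to a solution determined by the solution set through an arbitrary rule. We construct a uniquely solvable problem with the constraint $0\le x\le1$ on which, at almost every point, the iterates accumulate both at $0$ and at $1$. The same holds if a bounded number of different limits is allowed for each solution set. An example shows that the assumption on the limit cannot be dropped.

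**Keywords.** Almost everywhere divergence; Bregman projection; Lower bound; Split equality problem; Weak martingale.

## 1. Introduction

Consider real Banach spaces $E_1,E_2,E_3$, closed convex sets $C\subseteq E_1$ and $Q\subseteq E_2$, and bounded linear operators $A:E_1\to E_3$ and $B:E_2\to E_3$. The split equality problem (SEP) asks for
$$x\in C,\quad y\in Q\quad\text{with}\quad Ax=By.$$
Moudafi [11] posed it in Hilbert spaces in 2013. The case $B=I$ is the split feasibility problem of Censor and Elfving [3]. We write $S=C\times Q$, $G(x,y)=Ax-By$ and $\Omega=S\cap\ker G$.

Moudafi's algorithms come with weak convergence theorems. In 2014, Shi, Chen and Wu [16] obtained norm convergence in Hilbert spaces from the iteration
$$z_{n+1}=P_S\{(1-\alpha_n)(z_n-tG^*Gz_n)\}.$$

In 2022, Wang, Xu and Shi [17] treated $p$-uniformly convex, uniformly smooth spaces with the scheme
$$\begin{cases}w_n=J_p^{-1}[J_pz_n-t_nG^*J_pGz_n],\\ z_{n+1}=J_p^{-1}[\alpha_nJ_pu+(1-\alpha_n)(\beta_nJ_pw_n+(1-\beta_n)J_p\Pi_Sw_n)].\end{cases}\tag{1.1}$$
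Here $J_p$ is the derivative of $\|\cdot\|^p/p$, $\Pi$ is the corresponding Bregman projection, and $u$ is a fixed anchor. We give $E_1\times E_2$ the $\ell_p$-sum norm. The weights $\alpha_n\in(0,1)$ tend to $0$ and have infinite sum, and the $\beta_n$ stay in a compact subset of $(0,1)$. When $Gz_n\ne0$, the step satisfies
$$\varepsilon_0<t_n^{q-1}<\frac{q\|Gz_n\|^p}{C_q\|G^*J_pGz_n\|^q}-\varepsilon_0,\tag{1.2}$$
where $\varepsilon_0>0$, $1/p+1/q=1$, and $C_q$ is the $q$-smoothness constant of $(E_1\times E_2)^*$. Their Theorem 3.1 states that, for a consistent problem, $z_n\to\Pi_\Omega u$ in norm.

Thus the limit is prescribed: it depends on $\Omega$, and not on the operators that describe $\Omega$. Viscosity methods [10] and hybrid projection methods [12] share this feature. When the unknown is an image or a signal, one would also like its individual values to settle down. Norm convergence does not guarantee this.

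The closest earlier results that we know concern particular linear processes. In 1923, Menshov [9] found an $L^2$-convergent orthogonal series that diverges almost everywhere (a.e.). Its partial sums are the least-norm solutions of a growing linear system. Burkholder [2] showed that ergodic averages of an $L^2$ contraction can diverge a.e. See [15] for general orthogonal systems and [6] for monotone sequences of projections in $L^r$. The counterexamples in [1, 7] concern a different issue, the failure of norm convergence. These results leave open the possibility of a better algorithm, with a rule for selecting the limit that is designed for pointwise behavior.

**Question 1.1.** *Can some algorithm for the SEP in $L^r[0,1]$ converge almost everywhere to a solution that depends only on $\Omega$?*

We give a negative answer for all deterministic algorithms that access $A$ through evaluations of $A$ and $A^*$, provided that $E_3$ is infinite-dimensional. The selection rule need not be continuous, measurable or variational. The idea is to build nested affine sets whose symmetries hide their history from any such rule, and then to run many copies of the algorithm on permuted versions of these sets.

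Section 2 contains the model and five lemmas. Section 3 proves the lower bound and applies it to (1.1). Section 4 shows that the assumption on the limit is needed.

## 2. Preliminaries

Write $L^r=L^r[0,1]$. From now on, $E_3$ is infinite-dimensional, and we fix
$$C=\{x\in L^\infty:0\le x\le1\},\qquad Q=\{y_0\},\qquad b=By_0,\quad\|b\|=1.$$
A function $x$ is *interior* if $\rho\le x\le1-\rho$ a.e. for some $\rho>0$. For $A:L^1\to E_3$, put
$$F(A)=\{x\in L^1:Ax=b\}.$$
We call $A$ a *test operator* if it is compact, $\|A\|\le3$ and $F(A)\cap C\neq\varnothing$. If $L^\infty\subseteq E_1\subseteq L^1$ with continuous inclusions, the restriction of $A$ to $E_1$ defines a consistent SEP with $\Omega=(F(A)\cap C)\times\{y_0\}$.

A *method* is a deterministic rule that knows all the data except $A$. Using the answers received so far, it chooses one of three actions:

- ask for $Av$, for some $v\in L^1$;
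- ask for $A^*\eta$, for some $\eta\in E_3^*$;
- output the next iterate $x_n$, a measurable function.

Memory and computation, including projections onto $C$, are unrestricted.

The method is *convergent* if, for every test operator $A$, it outputs an infinite sequence that converges in measure to some $x(A)\in F(A)\cap C$. It has *multiplicity at most $\kappa$* if $x(A)$ takes at most $\kappa$ values on every family of test operators with a common solution set. Multiplicity one means that the limit depends only on $\Omega$.

A *record* is a pair of finite-dimensional subspaces $V\subset L^1$ and $W\subset E_3^*$. Two operators *agree on the record* if they coincide on $V$ and their adjoints coincide on $W$. If the record contains all calls of a finite run for one of them, then this is also a run for the other. This is the resisting-oracle principle of Nemirovsky and Yudin [14].

Our first two lemmas are finite-dimensional. Sequences satisfying (2.1) below are the weak martingales of Nelson [13], who studied their convergence. We claim no priority for their bad pointwise behavior, but we need a precise form of it. The proof mixes pulses of random position and width, in the spirit of [4].

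**Lemma 2.1.** *Let $\varepsilon\in(0,1/2)$ be rational. On a finite probability space with rational probabilities, there are random variables $s_0=1,s_1,\dots,s_N$ with values in $[\varepsilon/2,1+\varepsilon/2]$ such that*
$$\mathbb E[s_j\mid s_k]=s_k\qquad(0\le k<j\le N),\tag{2.1}$$
*and, with probability at least $1-\varepsilon$, both $s_N=1$ and $\min_{1\le k\le N}s_k=\varepsilon$.*

*Proof.* Take an integer $\ell\ge14/\varepsilon^3$, and put
$$h=(1-\varepsilon)/\ell,\qquad H=16\ell^2,\qquad \phi_a=\varepsilon+h|\ell-a|\quad(0\le a\le2\ell).$$
Let $Y=\prod_{i=2}^{2\ell}i^{e_i}$, where the $e_i$ are independent and uniform on $\{1,\dots,H\}$. Let $X$ be independent of $Y$ and uniform on $\{1,\dots,2\ell H\max Y\}$. Set $\tau_a=X+aY$ for $1\le a\le2\ell$, and let $N=\max\tau_{2\ell}$. The *pulse* is the random path that starts at $1$, jumps to $\phi_a$ at time $\tau_a$, and has no other jumps.

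We compare laws in the $\ell^1$ norm. For $1\le i\le2\ell$, the laws of $iY$ and $Y$ are within $2/H$. Conditionally on $Y$, so are the laws of $\tau_a$ and $X$. Since $\tau_{a'}-\tau_a=(a'-a)Y$, the law $\lambda_{aa'}$ of $(\tau_a,\tau_{a'})$ is within $4/H$ of the law $\lambda$ of $(X,X+Y)$ whenever $a<a'$.

For a finite measure on paths starting at $1$, define
$$D(j)=\int(s_j-s_{j-1}),\qquad D(x,k,j)=\int(\mathbf 1_{s_k=x}-\mathbf 1_{s_{k-1}=x})(s_j-s_{j-1}),$$
the latter for $x\ne1$ and $1\le k<j$. Suppose that all these numbers vanish. Telescoping in $k$ gives $\int\mathbf 1_{s_k=x}(s_j-s_{j-1})=0$ for $x\neq1$ and $k<j$. The case $x=1$ follows from $D(j)=0$. Hence (2.1) holds after normalization.

For the law of the pulse,
$$D(x,k,j)=\sum_{1\le a<a'\le2\ell}\lambda_{aa'}(k,j)(\mathbf 1_{\phi_a=x}-\mathbf 1_{\phi_{a-1}=x})(\phi_{a'}-\phi_{a'-1}).$$
Replacing every $\lambda_{aa'}$ by $\lambda$ makes a total error, summed over $x,k,j$, of at most $2\ell^2\cdot(4/H)\cdot2h=h$. After the replacement, the sum telescopes to
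$$\lambda(k,j)\sum_{a'}\mathbf 1_{\phi_{a'-1}=x}(\phi_{a'}-\phi_{a'-1})=\lambda(k,j)\,h\,\mathbf 1_{x=\varepsilon},$$
because each intermediate level is left once downwards and once upwards. Thus $\sum|D(x,k,j)|\le2h$. Similarly, $\phi_{2\ell}=\phi_0$ gives $\sum|D(j)|\le2\ell h\cdot2/H\le h$.

We now correct the measure. For each nonzero $D=D(x,k,j)$, add mass $2|D|/\varepsilon$ on the path that jumps from $1$ to $x$ at time $k$, jumps by $-(\varepsilon/2)\operatorname{sgn}D$ at time $j$, and has no other jumps. This cancels $D(x,k,j)$ and changes no other three-index quantity. The added mass is at most $4h/\varepsilon$, and each added path has total variation at most $1$. So now $\sum|D(j)|\le h+4h/\varepsilon$.

Next, for each $j$, add mass $2|D(j)|/\varepsilon$ on the path whose only jump is $-(\varepsilon/2)\operatorname{sgn}D(j)$ at time $j$. This cancels $D(j)$ and leaves all three-index quantities unchanged.

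All masses are rational, and the total added mass is at most $14h/\varepsilon^2\le\varepsilon$. After normalization, the pulses have probability at least $1-\varepsilon$. □

We regard vectors in $\mathbb R^d$ as functions on $d$ equally likely points, and write $\mathbb E$ for their mean. The symmetric group $\mathfrak S_d$ acts by permuting coordinates. The next lemma is the main tool. Its proof uses conditionally independent copies, as in the relative products of ergodic theory [5].

**Lemma 2.2.** *Let $\varepsilon\in(0,1/2)$ be rational and let $\kappa\in\mathbb N$. There are affine subspaces*
$$K_0=\{v\in\mathbb R^d:\mathbb Ev=1\}\supseteq K_1\supseteq\dots\supseteq K_N$$
*and $v^*\in K_N$, with $\varepsilon/2\le v^*\le1+\varepsilon/2$ and $\mathbb E|v^*-1|\le\varepsilon$, that have the following property. Suppose that $v_k^\gamma\in\gamma K_k$ and $\|v_k^\gamma\|_\infty\le1/\varepsilon$ for all $\gamma\in\mathfrak S_d$ and $1\le k\le N$. Suppose also that every set*
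$$\Sigma_k(K)=\{v_k^\gamma:\gamma K_k=K\}$$
*has at most $\kappa$ elements. Then $\mathbb E\min_kv_k^\gamma\le4\varepsilon$ for some $\gamma$.*

*Proof.* Let $\Theta_0$ be the probability space of Lemma 2.1, let $M_0$ consist of the constants, and take an integer $m\ge(N\kappa/\varepsilon^2)^2$.

For $k=1,\dots,N$, let $\Theta_k$ consist of the tuples $(\omega_1,\dots,\omega_m)\in\Theta_{k-1}^m$ with a common value of $s_k$. Draw this value according to the law of $s_k$, and then draw the $\omega_i$ independently from the conditional law. Regard each function on $\Theta_{k-1}$ as a function of $\omega_1$. Let $M_k$ be spanned by all functions of $s_k$ and all $g(\omega_i)$ with $g\in M_{k-1}$ and $1\le i\le m$. Then $M_{k-1}\subseteq M_k$, and
$$s_j-s_k\perp M_k\qquad(j\ge k).\tag{2.2}$$
Indeed, orthogonality to functions of $s_k$ is (2.1). Orthogonality to $g(\omega_1)$ follows by induction from $s_j-s_k=(s_j-s_{k-1})-(s_k-s_{k-1})$. For $i\ge2$, it follows from (2.1) and conditional independence.

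The probabilities remain rational, so we can split $\Theta_N$ into $d$ equally likely points. In $\mathbb R^d$, put $v^*=s_N$ and
$$K_k=s_k+M_k^\perp=v^*+M_k^\perp,$$
where the equality follows from (2.2). These sets decrease, and $v^*$ has the stated bounds.

Let $\chi_k$ be the indicator that $k$ is the first index attaining $\min_{1\le j\le N}s_j$. Put $\nu_k=\mathbb E[\chi_k\mid s_k]$ and $g_k=\chi_k-\nu_k$. Since $\nu_k\in M_k$ and $\gamma^{-1}v_k^\gamma\in K_k$,
$$\mathbb E[v_k^\gamma\cdot\gamma\nu_k]=\mathbb E[s_k\nu_k]=\mathbb E[s_k\chi_k].\tag{2.3}$$

Fix $k$. Exchanging $\omega_1$ and $\omega_i$ preserves the measure on $\Theta_k$, so it lifts to a permutation $\pi_i\in\mathfrak S_d$. This permutation preserves $s_k$ and $M_k$, and hence $\pi_iK_k=K_k$. The functions $\pi_ig_k=\chi_k(\omega_i)-\nu_k$ are pairwise orthogonal and bounded by $1$. By the Bessel and Cauchy–Schwarz inequalities,
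$$\frac1m\sum_{i=1}^m|\mathbb E[v\cdot\gamma\pi_ig_k]|\le\frac1{\varepsilon\sqrt m}\qquad\text{if }\|v\|_\infty\le1/\varepsilon.$$
The substitution $\gamma\mapsto\gamma\pi_i$ preserves averages over $\mathfrak S_d$ and does not change $\gamma K_k$. Therefore
$$\operatorname*{avg}_\gamma|\mathbb E[v_k^\gamma\cdot\gamma g_k]|\le\operatorname*{avg}_\gamma\sum_{v\in\Sigma_k(\gamma K_k)}\frac1m\sum_{i=1}^m|\mathbb E[v\cdot\gamma\pi_ig_k]|\le\frac\kappa{\varepsilon\sqrt m}.$$
Since $\sum_k\chi_k=1$, this and (2.3) give
$$\operatorname*{avg}_\gamma\mathbb E\min_kv_k^\gamma\le\operatorname*{avg}_\gamma\sum_k\mathbb E[v_k^\gamma\cdot\gamma\chi_k]\le\mathbb E\min_ks_k+\frac{N\kappa}{\varepsilon\sqrt m}\le3\varepsilon+\varepsilon.\qquad\square$$

The next two lemmas enlarge and shrink $F(A)$ without changing a record $(V,W)$.

**Lemma 2.3.** *Let $A$ be compact, with $F(A)=\{f\}$ and $f\notin V$. Let $Z$ be a finite-dimensional normed space. Suppose that linear maps $R_r:Z\to L^\infty$ satisfy $R_rv\rightharpoonup0$ in $L^1$ as $r\to\infty$, and $\|R_rv\|_1\ge a\|v\|$, for all $v$ and some fixed $a>0$.*

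*For every $\delta>0$, there are an index $r$, an injective linear map $R$ with $\|R-R_r\|_{Z\to L^\infty}<\delta$, and a compact $A'$ agreeing with $A$ on the record, such that*
$$\|A'-A\|<\delta,\qquad F(A')=f+RZ,\qquad(\mathbb Rf+RZ)\cap V=\{0\}.$$

*Proof.* Let $P_0$ be a bounded projection of $L^1$ onto $V+\mathbb Rf$. Let $X_0$ be the subspace of $\ker P_0$ annihilated by $A^*W$. It is closed and has finite codimension. Since $L^\infty$ is dense in $L^1$, it has a complement spanned by bounded functions. Let $P_1$ project onto this complement along $X_0$, and put $R_r'=(I-P_1)R_r$.

Weak convergence gives $\|R_r'-R_r\|_{Z\to L^\infty}\to0$, so $\|R_r'v\|_1\ge a\|v\|/2$ for large $r$. Compactness gives $\|AR_r'\|\to0$. Thus the restriction of $A$ to $R_r'Z$ has norm tending to $0$.

Set $R=R_r'$. Using an Auerbach basis, choose a projection $P_2$ onto $RZ$ of norm at most $\dim Z$. Then $P=P_2(I-P_0)$ projects onto $RZ\subseteq X_0$ and vanishes on $V+\mathbb Rf$. Hence $A'=A(I-P)$ agrees with $A$ on the record, and $\|A'-A\|<\delta$ for large $r$.

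The equation $A'x=b$ means $(I-P)x=f$, that is, $x\in f+RZ$. The last assertion follows from $RZ\subseteq\ker P_0$ and $f\notin V$. □

**Lemma 2.4.** *Let $A$ be compact and $F(A)\subseteq U$, where $U$ is a finite-dimensional subspace with $U\cap V=\{0\}$. For every nonempty affine set $F'\subseteq F(A)$ and every $\delta>0$, there is a compact $A'$ agreeing with $A$ on the record such that $\|A'-A\|<\delta$ and $F(A')=F'$.*

*Proof.* Choose bounded functionals $\psi_1,\dots,\psi_m$ that vanish on $V$ and whose common kernel in $U$ is $\operatorname{span}F'$. The range of $A$ is $\sigma$-compact, so it has infinite codimension in $E_3$ by Baire's theorem. We can therefore choose $e_1,\dots,e_m\in E_3$ annihilated by $W$ and linearly independent modulo this range.

Put $A'=A+\zeta\sum_i\psi_i(\cdot)e_i$ with a small $\zeta>0$. Since $b$ is in the range of $A$, we have $A'x=b$ exactly when $Ax=b$ and all $\psi_i(x)=0$. Finally, $F(A)\cap\operatorname{span}F'=F'$ because $b\neq0$. □

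The last lemma lets several runs approach their limits while preventing their calls from spanning a solution. It is essential that all runs undergo the same perturbation. We write $\|\cdot\|_{1,\infty}$ for the operator norm from $L^1$ to $L^\infty$, which dominates the operator norm on $L^1$.

**Lemma 2.5.** *Fix a convergent method and finitely many compact operators $A_\gamma$ of norm less than $3$. For each, take a finite run whose calls lie in a common record $(V,W)$. Suppose that every $F(A_\gamma)$ contains an interior function and lies in one finite-dimensional subspace $U$ with $U\cap V=\{0\}$.*

*For every $\delta>0$, there are invertible operators $T,\widehat T$ on $L^1$, with $\|T-I\|_{1,\infty}<\delta$ and $\|\widehat T-I\|_{1,\infty}<\delta$, such that:*

(i) *$A_\gamma T^{-1}$ and $A_\gamma\widehat T^{-1}$ are test operators agreeing with $A_\gamma$ on $(V,W)$;*

(ii) *the runs have finite continuations for $A_\gamma T^{-1}$, within a larger record $(V',W')$ satisfying $TU\cap V'=\{0\}$;*

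(iii) *each continuation contains a new output that is within $\delta$ of $x(A_\gamma\widehat T^{-1})$ outside a set of measure $\delta$.*

*Proof.* Decrease $\delta$ so that $\delta<1$ and $A_\gamma T^{-1}$ is a test operator whenever $\|T-I\|_{1,\infty}<\delta$. This is possible because $F(A_\gamma T^{-1})=TF(A_\gamma)$ and $F(A_\gamma)$ contains an interior function.

Let the runs take turns, one action at a time. Answer a call to the adjoint with the current operator of that run, and add the functional to $W$.

Before answering a call $v\in L^1$, modify the current data as follows. Extend the coordinate functionals of a basis of $U$ to bounded functionals $\psi_i$ vanishing on $V$. Choose equally many bounded functions $d_i$ that are annihilated by every $A_\gamma^*W$ and are linearly independent modulo $U+V+\mathbb Rv$. Put $D=\zeta\sum_i\psi_i(\cdot)d_i$ with a small $\zeta>0$.

The operator $(I+D)^{-1}-I$ vanishes on $V$ and has range in the span of the $d_i$. So $A_\gamma(I+D)^{-1}$ agrees with $A_\gamma$ on the record. If $x\in U$ and $(I+D)x\in V+\mathbb Rv$, then $Dx\in U+V+\mathbb Rv$, which forces $x=0$. We may therefore replace all $A_\gamma$, $U$ and $V$ by $A_\gamma(I+D)^{-1}$, $(I+D)U$ and $V+\mathbb Rv$, retaining $U\cap V=\{0\}$. Then answer the call.

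At the $j$th modification, take $\zeta$ so small that the product of all factors $I+D$ changes by less than $2^{-j}\delta$ in $\|\cdot\|_{1,\infty}$. These products converge to an operator $\widehat T$.

Now let $A_\gamma$ and $U$ again denote the original data. No answer is ever changed, so the infinite runs are the true runs for the test operators $A_\gamma\widehat T^{-1}$. Their outputs converge in measure. Stop at a finite time by which (iii) holds for all $\gamma$, and let $T$ be the product at that time. □

## 3. Main Results

Fix a convergent method of multiplicity at most $\kappa$. A *position* consists of:

- a compact operator $A$ with $F(A)=\{f\}$, where $f$ is interior;
- a finite run for $A$;
- a record $(V,W)$ containing the calls of this run, with $f\notin V$.

The following construction starts from a position, a target $c\in\{0,1\}$, and a number $\theta\in(0,1)$ with $\|A\|+\theta<3$.

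**Construction 1**

*Step 1:* Choose $\rho>0$ with $\rho\le f\le1-\rho$, and a rational $\varepsilon$ with $0<\varepsilon\le\min\{\rho/2,\theta^2/20\}$. Take $d,N,K_k,v^*$ from Lemma 2.2. For $v\in\mathbb R^d$ and $r\in\mathbb N$, let $v^{[r]}$ be the function of period $1/r$ that takes the values $v_1,\dots,v_d$ on consecutive intervals of length $1/(rd)$.

*Step 2:* Apply Lemma 2.3 to $Z=\{v:\mathbb Ev=0\}$, with the maximum norm, and to $R_rv=(f-c)v^{[r]}$. With the resulting $r$ and $R$, put
$$\Lambda v=f+R(v-\mathbf 1)\quad(v\in K_0),\qquad U=\mathbb Rf+RZ,\qquad T_0=I.$$
Make one copy of the new operator and of the run for each $\gamma\in\mathfrak S_d$.

*Step 3:* For $k=1,\dots,N$, do the following. By Lemma 2.4, shrink the set $F$ of copy $\gamma$ from $T_{k-1}\Lambda(\gamma K_{k-1})$ to $T_{k-1}\Lambda(\gamma K_k)$. Then apply Lemma 2.5 to all copies, with the subspace $T_{k-1}U$. Put $T_k=TT_{k-1}$ and $\widehat T_k=\widehat TT_{k-1}$. Denote the output and the limit in Lemma 2.5(iii) by $x_k^\gamma$ and $\hat x_k^\gamma$.

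*Step 4:* Keep a copy $\gamma$ that minimizes $\int_0^1\min_k|\hat x_k^\gamma-c|$. By Lemma 2.4, shrink its set $F$ to the single point $f'=T_N\Lambda(\gamma v^*)$. Call the resulting operator $A'$.

The finitely many tolerances in these steps are chosen below $\varepsilon/N$, and so small that all modified operators stay within $\theta$ of $A$ and
$$\big\|T\Lambda v-c-(f-c)v^{[r]}\big\|_\infty\le\delta_0\|v\|_\infty,\qquad\delta_0=\rho\varepsilon^2/4,\tag{3.1}$$
for all $v\in K_0$ and all $T$ among the $T_k$ and $\widehat T_k$. This is possible because $f+R_r(v-\mathbf 1)=c+(f-c)v^{[r]}$ and $\|v\|_\infty\ge1$ on $K_0$.

**Theorem 3.1.** *Let $E_3$ be infinite-dimensional and let $\kappa\in\mathbb N$. For every convergent deterministic method of multiplicity at most $\kappa$, as defined in Section 2, there is a test operator $A$ such that $Ax=b$ has exactly one solution in $C$ and, for almost every $t\in[0,1]$, both $0$ and $1$ are cluster points of $\{x_n(t)\}$.*

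*Proof.* We begin by checking that Construction 1 can be carried out. If $\mathbb Ev=0$, then $v^{[r]}\to0$ weak\* in $L^\infty$, and so $R_rv\rightharpoonup0$ in $L^1$. Also $\|R_rv\|_1\ge\rho\|v\|_\infty/d$. Thus Lemma 2.3 applies.

For $v=\gamma v^*$, the function $|f-c|v^{[r]}$ takes values in $[\rho\varepsilon/2,1-\rho/2]$, while the error in (3.1) is at most $2\delta_0<\rho\varepsilon/2$. Hence every $T_k\Lambda(\gamma v^*)$ is interior. The required trivial intersections with the current space $V$ are supplied by Lemmas 2.3 and 2.5(ii). So all uses of Lemmas 2.4 and 2.5 are legitimate.

The function $f'$ is interior and belongs to $T_NU$, so it lies outside the final space $V$. We have therefore reached a new position, whose run extends the old one. The operator $A'$ agrees with $A$ on the old record, and
$$\|A'-A\|\le\theta,\qquad\|f'-f\|_1\le\mathbb E|v^*-1|+2\delta_0\le\theta.\tag{3.2}$$

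Second, we show that the copy kept in Step 4 satisfies
$$\min_{1\le k\le N}|x_k^\gamma-c|\le\theta\quad\text{outside a set of measure at most }\theta.\tag{3.3}$$
For every $\gamma$, the function $\hat x_k^\gamma$ is the limit of the method for a test operator whose set $F$ is $\widehat T_k\Lambda(\gamma K_k)$. Since $\widehat T_k\Lambda$ is injective, there is a unique $v_k^\gamma\in\gamma K_k$ with
$$\hat x_k^\gamma=\widehat T_k\Lambda v_k^\gamma.$$
The map $\widehat T_k\Lambda$ does not depend on $\gamma$. Copies with the same set $\gamma K_k$ thus have exactly the same solution set, and they give at most $\kappa$ different vectors $v_k^\gamma$.

Let $v=v_k^\gamma$. From $\hat x_k^\gamma\in C$ and (3.1), we get
$$-\delta_0\|v\|_\infty\le|f-c|\,v^{[r]}\le1+\delta_0\|v\|_\infty\quad\text{a.e.}$$
As $|f-c|\ge\rho$, it follows that $\|v\|_\infty\le1/(\rho-\delta_0)\le1/\varepsilon$, and then that $v\ge-\varepsilon$.

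Lemma 2.2 now provides a permutation $\gamma$ with $\mathbb E\min_kv_k^\gamma\le4\varepsilon$. Since all $v_k^\gamma\ge-\varepsilon$, we obtain $\mathbb E\min_k|v_k^\gamma|\le6\varepsilon$. By (3.1),
$$\int_0^1\min_k|\hat x_k^\gamma-c|\le6\varepsilon+\delta_0/\varepsilon\le7\varepsilon.$$
The copy kept in Step 4 satisfies the same bound. For this copy, Markov's inequality gives $\min_k|\hat x_k^\gamma-c|\le\theta/2$ outside a set of measure $14\varepsilon/\theta$. Outside a further set of measure $\varepsilon$, we have $|x_k^\gamma-\hat x_k^\gamma|\le\varepsilon$ for every $k$. Since $\varepsilon\le\theta^2/20$, this proves (3.3).

Third, we iterate the construction. Let $\{e_i\}$ be a normalized basic sequence in a closed hyperplane of $E_3$ that does not contain $b$. Let $\{h_i\}$ be the nonconstant Haar functions, normalized in $L^\infty$. The operator
$$A_0x=2\Big(\int_0^1x\Big)b+\sum_{i\ge1}2^{-i-1}\Big(\int_0^1xh_i\Big)e_i$$
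is compact and injective, with $\|A_0\|\le5/2$ and $F(A_0)=\{1/2\}$. With the empty run and the zero record, it forms a position.

Fix a dense sequence in $L^2$. At the start of stage $j\ge1$, the operator $A_{j-1}$ is injective, so $A_{j-1}^*E_3^*$ is dense in $L^2$. Enlarge $W$ so that $A_{j-1}^*W$ comes within $1/j$ of the first $j$ terms of the dense sequence. Then apply Construction 1 with $\theta_j=2^{-j-2}$, taking $c_j=0$ for even $j$ and $c_j=1$ for odd $j$. Let $A_j$ and $f_j$ be the new operator and solution.

By (3.2), the $A_j$ converge in norm to a compact operator $A$ with $\|A\|\le11/4$, and the $f_j$ converge in $L^1$ to some $f\in C$ with $Af=b$. So $A$ is a test operator. It agrees with each $A_j$ on the record of that stage. In particular, $A^*E_3^*$ is dense in $L^2$. Hence $A$ is injective on $L^2$, and $f$ is the only solution in $C$.

The same agreement shows that the run at each stage is an initial part of the run for $A$. By (3.3) and the Borel–Cantelli lemma, for almost every $t$ and all large $j$, some output of stage $j$ is within $\theta_j$ of $c_j$ at $t$. Thus both $0$ and $1$ are cluster points of $\{x_n(t)\}$. □

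**Remark 3.2.** The theorem also rules out repairs by post-processing. Averaging, smoothing, or selecting a subsequence from the information seen so far produces another method. If this preserves convergence in measure and the limit, Theorem 3.1 applies again.

The oscillation is as large as a general statement permits, since any method may truncate its outputs to $[0,1]$. The assumption on $E_3$ is necessary, because otherwise finitely many calls to $A^*$ determine $A$. The proof uses the constraint $0\le x\le1$. We make no claim about unconstrained equations or randomized methods.

For scheme (1.1), we obtain the following consequence. It covers $E_1=L^r$ for every $1<r<\infty$, with $p=\max\{2,r\}$, and in particular the Hilbert space $L^2$.

**Corollary 3.3.** *Let $E_1,E_2,E_3$ be $p$-uniformly convex and uniformly smooth. Assume that $L^\infty\subseteq E_1\subseteq L^1$ continuously, $E_2\ne\{0\}$ and $\dim E_3=\infty$. Fix $u$, $z_1$, admissible weights $\alpha_n,\beta_n$, and a sufficiently small $\varepsilon_0$. Fix also a deterministic rule that chooses $t_n$ in (1.2) from the quantities already computed.*

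*Then there is a uniquely solvable SEP on which the sequence $z_n=(x_n,y_n)$ given by (1.1) converges in norm, while $x_n$ diverges almost everywhere.*

*Proof.* There is a constant $\Gamma$ such that $\|G\|\le\Gamma$ for all test operators. Then $\|G^*J_pGz\|^q\le\Gamma^q\|Gz\|^p$, so (1.2) can always be met if $2\varepsilon_0<q/(C_q\Gamma^q)$. Each iteration needs one call to $A$ and one to $A^*$. By [17, Theorem 3.1], $z_n\to\Pi_\Omega u$ in norm. The first components therefore form a convergent method of multiplicity one, and Theorem 3.1 applies. □

## 4. An Example

We check that Theorem 3.1 fails without the bound on the multiplicity. The method below retains information about its past through the play operators of hysteresis theory [8]. Its analysis is a deterministic analogue of Doob's upcrossing argument.

Let $A$ be a test operator. Start from $x_1=0$ and $a_1^k=0$ for $k\ge1$. At step $n$, use a fixed rule to choose $\eta_n\in E_3^*$ with $\|\eta_n\|\le1$ and $\langle\eta_n,Ax_n-b\rangle=\|Ax_n-b\|$. Put
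$$H_n=\{x\in C:\langle A^*\eta_n,x\rangle=\langle\eta_n,b\rangle\},\qquad\Psi_n(x)=\frac12\sum_{k\ge1}2^{-k}\int_0^1\big(|x-a_n^k|-2^{-k}\big)_+^2.$$
The set $H_n$ is convex and weakly compact in $L^2$, and it contains every solution. Let $x_{n+1}$ be the minimizer of $\Psi_n$ on $H_n$ with least $L^2$ norm. Pointwise, let $a_{n+1}^k$ be the point of $[x_{n+1}-2^{-k},x_{n+1}+2^{-k}]$ nearest to $a_n^k$.

We have $\nabla\Psi_n(x_{n+1})=\sum_k2^{-k}(a_{n+1}^k-a_n^k)$. For a solution $w$, optimality therefore gives
$$\sum_k2^{-k}\int_0^1(a_{n+1}^k-a_n^k)(x_{n+1}-w)\le0.$$
Wherever $a_{n+1}^k\ne a_n^k$, we have $x_{n+1}-a_{n+1}^k=2^{-k}\operatorname{sgn}(a_{n+1}^k-a_n^k)$. Hence
$$(a_{n+1}^k-a_n^k)(x_{n+1}-w)\ge\tfrac12(a_{n+1}^k-w)^2-\tfrac12(a_n^k-w)^2+2^{-k}|a_{n+1}^k-a_n^k|.$$
Summing over $n$ yields
$$\sum_{k\ge1}4^{-k}\int_0^1\sum_{n\ge1}|a_{n+1}^k-a_n^k|\le\tfrac12\|w\|_2^2.$$
So each sequence $\{a_n^k\}_n$ converges a.e. Since $|x_n-a_n^k|\le2^{-k}$ for every $k$, the sequence $\{x_n\}$ is Cauchy a.e. It converges a.e., and in every $L^r$ with $r<\infty$, to a point of $C$. This point is a solution, because
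$$\|Ax_n-b\|=\langle\eta_n,A(x_n-x_{n+1})\rangle\le3\|x_n-x_{n+1}\|_1\to0.$$

Thus all test problems can be solved with almost everywhere convergence. By Theorem 3.1, every method that does so reaches arbitrarily many different limits on suitable families of problems with a common solution set.

## References

[1] H.H. Bauschke, T.T. Tung, A family of alternating projection examples whose Cesàro means fail to converge strongly, arXiv:2611.14829, 2026.

[2] D.L. Burkholder, Semi-Gaussian subspaces, Trans. Amer. Math. Soc. 104 (1962) 123-131.

[3] Y. Censor, T. Elfving, A multiprojection algorithm using Bregman projections in a product space, Numer. Algorithms 8 (1994) 221-239.

[4] R. Cioczek-Georges, B.B. Mandelbrot, A class of micropulses and antipersistent fractional Brownian motion, Stochastic Process. Appl. 60 (1995) 1-18.

[5] H. Furstenberg, Recurrence in Ergodic Theory and Combinatorial Number Theory, Princeton University Press, Princeton, 1981.

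[6] E. Hensz-Chądzyńska, R. Jajte, A. Paszkiewicz, Almost sure convergence of projections in $L_p$-spaces, Ann. Univ. Mariae Curie-Skłodowska Sect. A 51 (1997), no. 1.

[7] H. Hundal, An alternating projection that does not converge in norm, Nonlinear Anal. 57 (2004) 35-61.

[8] M.A. Krasnosel'skii, A.V. Pokrovskii, Systems with Hysteresis, Springer, Berlin, 1989.

[9] D. Menchoff, Sur les séries de fonctions orthogonales, Fund. Math. 4 (1923) 82-105.

[10] A. Moudafi, Viscosity approximation methods for fixed-points problems, J. Math. Anal. Appl. 241 (2000) 46-55.

[11] A. Moudafi, A relaxed alternating CQ-algorithm for convex feasibility problems, Nonlinear Anal. 79 (2013) 117-121.

[12] K. Nakajo, W. Takahashi, Strong convergence theorems for nonexpansive mappings and nonexpansive semigroups, J. Math. Anal. Appl. 279 (2003) 372-379.

[13] P.I. Nelson, A class of orthogonal series related to martingales, Ann. Math. Statist. 41 (1970) 1684-1694.

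[14] A.S. Nemirovsky, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, New York, 1983.

[15] A.M. Olevskii, Fourier Series with Respect to General Orthogonal Systems, Springer, Berlin, 1975.

[16] L. Shi, R. Chen, Y. Wu, Strong convergence of iterative algorithms for the split equality problem, J. Inequal. Appl. 2014 (2014) 478.

[17] M. Wang, T. Xu, L. Shi, Strong convergence of an iterative algorithm for the split equality problem in Banach spaces, J. Nonlinear Funct. Anal. 2022 (2022) 35.
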